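# How many constraints can the full order-of-addition design tolerate?

Claude

*Autonomous unpublished manuscript*

*Abstract*: The full design of an order-of-addition (OofA) experiment gives equal weight to all feasible orders. Under the pairwise ordering model, it is known to be $D$- and $G$-optimal when each group of components carries at most one pairwise constraint. This paper determines how far that result extends in the worst case. Consider one group of $m$ components with at most $c$ constraints, and let $m\to\infty$. The smallest possible $A$- and $G$-efficiencies of the full design fall from one to zero at $c=2\log_2m+\frac12\log_2\log_2m+O(1)$. The smallest possible $D$-efficiency tends to one if and only if $c=o(m^{2/3})$. For all sufficiently large $c$, we also find the exact infimum of the $G$-efficiency over experiments with any number of ordered groups, of any sizes, and at most $c$ constraints per group. The extremal group consists of two parallel chains. An example shows that with two constraints, no exact design need attain the optimal $D$-value.

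*Keywords*: Approximate theory, Design efficiency, Linear extension, Pairwise ordering model.

## 1 Introduction

An order-of-addition (OofA) experiment studies how a response depends on the sequence in which $m$ components are applied. The usual working model is the pairwise ordering (PWO) model of Van Nostrand (1995). When all $m!$ sequences can be run, Peng et al. (2019) proved that the full design is optimal under a wide class of criteria. Later work has therefore concentrated on fractions that reproduce its moment matrix, as in Voelkel (2019) and Schoen and Mee (2023), and on designs close to such fractions, as in Georgiou et al. (2026).

In questionnaires and job schedules, some components must come before others. Chen et al. (2025) introduced constrained OofA designs (CODs) for components arranged in groups whose order is fixed. Their Theorem 3 states that the full COD is $D$- and $G$-optimal if each group has at most one internal pairwise constraint. They showed by an example that two constraints can destroy this optimality, and left general constraint sets open. Rios and Lin (2025) gave algorithms that compute designs for a given acyclic graph of constraints.

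These results do not say how much is lost by keeping the full COD when there are more constraints. The loss matters, because every fraction with the same moment matrix shares it. So does the random assignment of feasible orders to a large number of subjects. To our knowledge, sharp bounds on this loss have not been given.

We bound the loss for all sets of $c$ constraints and construct sets that match the bounds. In one large group, the full COD is guaranteed to be nearly $A$- and $G$-optimal up to about $2\log_2m$ constraints, and nearly $D$-optimal for $o(m^{2/3})$ constraints. Neither range can be extended. If the groups have arbitrary sizes and $c$ is sufficiently large, the best possible guarantee for the $G$-efficiency is exactly
$$\frac{\lfloor (c+2)^2/4\rfloor}{\binom{c+2}{\lfloor c/2\rfloor+1}-1}.$$

The proofs treat the full COD as a random linear extension of a partial order; see Chan and Pak (2025) for a survey. We borrow the order polytope of Stanley (1986), the use of log-concavity for pairwise probabilities (Kahn and Saks, 1984; Kahn and Linial, 1991; Aires and Kahn, 2025), and the decomposition of Hoeffding (1948). That work on pairwise probabilities looks for the most balanced pair, whereas efficiency depends on the least balanced ones. The main new step shows that very few pairs have nearly the smallest possible probability, and that no feasible order realizes two of them.

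Section 2 sets up the model, and Section 3 states the efficiency bounds. Section 4 constructs the least favorable constraint sets. Section 5 gives two extensions, and Section 6 concludes. All proofs are in the Appendix.

## 2 Modeling for OofA experiments with general pairwise constraints

### 2.1 Preliminaries

A constraint $i\to j$ requires component $i$ to precede component $j$. We consider only constraint sets that admit a feasible order. Write $i\prec j$ if a directed path of constraints leads from $i$ to $j$. A pair of distinct components is *open* if neither $i\prec j$ nor $j\prec i$. A component is *free* if it appears in no constraint.

Let $I_{ij}(\pi)$ be $1$ if $i$ precedes $j$ in the order $\pi$, and $-1$ otherwise. This factor is constant on the feasible orders unless the pair is open. Dropping the constant factors, as in Chen et al. (2025), gives a model with uncorrelated errors of equal variance and mean response
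$$f(\pi)=\beta_0+\sum_{i<j,\ \{i,j\}\text{ open}}\beta_{ij}I_{ij}(\pi).\tag{1}$$
With $q$ open pairs there are $p=q+1$ parameters. Let $\boldsymbol x(\pi)$ be the vector of regressors. A design measure $\xi$ on the feasible orders has moment matrix $M(\xi)=\sum_\pi\xi(\pi)\boldsymbol x(\pi)\boldsymbol x(\pi)^T$, and
$$A_{\rm value}(\xi)=\operatorname{tr}M(\xi)^{-1},\quad D_{\rm value}(\xi)=\det M(\xi),\quad G_{\rm value}(\xi)=\max_\pi \boldsymbol x(\pi)^TM(\xi)^{-1}\boldsymbol x(\pi).$$
The full COD is the uniform measure $\xi_0$.

### 2.2 Worst-case efficiencies

The minimum of $G_{\rm value}$ over all design measures is $p$ (Kiefer and Wolfowitz, 1960). The efficiencies of the full COD are thus
$$A_{\rm eff}=\frac{\min_\xi A_{\rm value}(\xi)}{A_{\rm value}(\xi_0)},\qquad D_{\rm eff}=\left\{\frac{D_{\rm value}(\xi_0)}{\max_\xi D_{\rm value}(\xi)}\right\}^{1/p},\qquad G_{\rm eff}=\frac{p}{G_{\rm value}(\xi_0)}.$$
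Let $A_{\min}(m,c)$, $D_{\min}(m,c)$ and $G_{\min}(m,c)$ be their minima over all sets of at most $c$ constraints on one group of $m$ components. The results are expressed through
$$B_c=\binom{c+2}{\lfloor c/2\rfloor+1},\qquad \rho_c=\frac{B_c-1}{\lfloor (c+2)^2/4\rfloor}.$$

In an experiment with ordered groups $G_1\to\cdots\to G_{n_G}$, each component of a group precedes all components of later groups. Only the constraints inside a group are then counted.

## 3 Efficiency of full constrained OofA designs

### 3.1 Full CODs with one group

The first theorem covers the $A$- and $G$-criteria.

**Theorem 1.** *Let $0\le c\le m-2$. Under Model (1):*

*(i) Both $A_{\min}(m,c)$ and $G_{\min}(m,c)$ lie between two positive absolute constants times $m^2/(m^2+B_c)$.*

*(ii) If $m\to\infty$ and $c=o(m)$, then*
$$G_{\min}(m,c)=\{1+o(1)\}\frac{m^2}{m^2+2B_c}.$$

*(iii) As $m\to\infty$, $A_{\min}(m,c)\to1$ if and only if $B_c=o(m^2)$.*

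The $D$-criterion tolerates many more constraints.

**Theorem 2.** *There are positive absolute constants $K_1,K_2,K_3$ such that, under Model (1) and for $1\le c\le m-2$,*
$$D_{\min}(m,c)\ge\exp\left\{-K_1\left(\frac{c^3}{m^2}+\frac{c\log m}{m}\right)\right\}.$$
*If also $c\ge K_2\sqrt{m\log m}$, then $D_{\min}(m,c)\le\exp(-K_3c^3/m^2)$.*

In the latter range, $-\log D_{\min}(m,c)$ has exact order $c^3/m^2$. The two theorems locate the thresholds.

**Corollary 1.** *Let $m\to\infty$, let $c=c(m)$, and put $\theta=c-2\log_2m-\frac12\log_2\log_2m$.*

*(i) Each of $A_{\min}(m,c)$ and $G_{\min}(m,c)$ tends to $1$ if and only if $\theta\to-\infty$, and to $0$ if and only if $\theta\to+\infty$. For bounded $\theta$,*
$$G_{\min}(m,c)=\frac1{1+2^{\theta+3}/\sqrt\pi}+o(1).$$

*(ii) $D_{\min}(m,c)$ tends to $1$ if and only if $c/m^{2/3}\to0$, and to $0$ if and only if $c/m^{2/3}\to\infty$.*

Between the two thresholds, the full COD is always nearly $D$-optimal, although its $A$- and $G$-efficiencies can be close to zero.

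### 3.2 Full CODs with any number of groups

The next bound depends on neither the number nor the sizes of the groups.

**Theorem 3.** *There is an absolute constant $c_0$ such that the following holds for every $c\ge c_0$. Under Model (1), an experiment with ordered groups and at most $c$ constraints in each group satisfies*
$$G_{\rm value}(\xi_0)\le1+\rho_c(p-1).\tag{2}$$
*Equality holds if and only if every group containing an open pair consists of two unrelated chains, with $\lfloor c/2\rfloor+1$ and $\lceil c/2\rceil+1$ components. Consequently, the infimum of $G_{\rm eff}$ over all such experiments is exactly $1/\rho_c$.*

Since $\rho_0=\rho_1=1$, inequality (2) for $c\le1$ is Theorem 3 of Chen et al. (2025). Our proof does not cover $2\le c<c_0$, and we have not computed $c_0$.

## 4 Construction of least favorable constraint sets

In both constructions, $0\le c\le m-2$, $a=\lfloor c/2\rfloor+1$ and $b=\lceil c/2\rceil+1$. The components are $x_1,\ldots,x_a$, $y_1,\ldots,y_b$, and a set $F$ of $r=m-c-2$ free components. The first construction serves for the $D$- and $G$-criteria, and the second for the $A$-criterion.

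**Construction 1.** (Two chains) Impose $x_1\to\cdots\to x_a$ and $y_1\to\cdots\to y_b$.

**Construction 2.** (Two stars)

*Step 1.* Put $X^\circ=\{x_1,\ldots,x_{a-1}\}$ and $Y^\circ=\{y_2,\ldots,y_b\}$. Impose $x\to x_a$ for $x\in X^\circ$, and $y_1\to y$ for $y\in Y^\circ$.

*Step 2.* Write $[S]$ for a uniformly random order of a set $S$, with different brackets independent. Let $\xi_1$ be the equal mixture of the four random orders
$$\begin{aligned}&(y_1,[X^\circ\cup Y^\circ\cup F],x_a),&&(y_1,[X^\circ],[\{x_a\}\cup Y^\circ\cup F]),\\&([\{y_1\}\cup X^\circ\cup F],[Y^\circ],x_a),&&([X^\circ],[\{x_a,y_1\}],[Y^\circ\cup F]).\end{aligned}$$

Each construction uses $c$ constraints. In each, $x_a$ precedes $y_1$ exactly when all the $x_i$ precede all the $y_j$. This event has probability $1/B_c$ under $\xi_0$.

**Proposition 1.** *For Construction 1, $G_{\rm value}(\xi_0)\ge B_c+\binom r2$, with equality when $r=0$. For Construction 2, $A_{\rm value}(\xi_0)\ge B_c/4$, whereas $A_{\rm value}(\xi_1)\le1+24q$.*

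**Example 1.** Table 1 gives the exact $G$-efficiency for Construction 1 with $r=0$. The case $c=2$ is the example of nonoptimality in Section 6 of Chen et al. (2025). Free components do not remove the loss. For $m=38$ and $c=14$, Proposition 1 gives $G_{\rm eff}\le648/13101<0.05$.

Table 1: Full CODs for two chains with no further components.

| $c$ | $m$ | $p$ | Feasible orders | $G_{\rm eff}$ |
|---|---|---|---|---|
| 1 | 3 | 3 | 3 | 1 |
| 2 | 4 | 5 | 6 | 0.833 |
| 4 | 6 | 10 | 20 | 0.500 |
| 8 | 10 | 26 | 252 | 0.103 |
| 12 | 14 | 50 | 3,432 | 0.015 |
| 18 | 20 | 101 | 184,756 | 0.0005 |

## 5 Extensions for other constrained OofA experiments

The guarantees for the $D$- and $G$-criteria in Section 3.1 can be applied one group at a time.

**Proposition 2.** *Suppose that the full COD of each group, taken as an experiment by itself, has $G$-efficiency at least $\eta>0$. Then the full COD for the ordered groups has $G$-efficiency at least $\eta^2$. The same holds for the $D$-efficiency.*

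For the constraints $\{1\to2,3\to4\}$, Chen et al. (2025) recovered an optimal exact design by unequal replication. This cannot be done for the other constraint set listed beside it in their Section 6.

**Proposition 3.** *Let $m=4$, with constraints $\{1\to2,1\to3\}$. Under every $D$-optimal measure, $I_{14}$ has mean $1/\sqrt5$. Hence no exact design, of any run size, is $D$- or $G$-optimal among design measures.*

## 6 Concluding remarks

One constraint per group is the limit for guaranteed exact $D$- and $G$-optimality of the full COD. For near-optimality in a large group, this paper shows that the limits are about $2\log_2m$ constraints under the $A$- and $G$-criteria and of order $m^{2/3}$ under the $D$-criterion. These are worst-case statements, and a particular larger constraint set may be harmless.

Two questions remain. One is whether (2) holds for every $c$. The other is to find the sharp constant in the exponent of Theorem 2.

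## Appendix

Write $k=c+2$ and $B=B_c$. The letter $K$ denotes positive absolute constants, which may change from line to line. Probabilities and moments refer to $\xi_0$ unless another measure is indicated. The letter $f$ denotes a function of the form (1), and $\beta_{ji}=-\beta_{ij}$.

Let $\mu$ and $\Sigma$ be the mean vector and covariance matrix of the $q$ factors under a design $\xi$. For an open pair $e$, put
$$v_e(\xi)=(\Sigma^{-1})_{ee}=\max\{\beta_e^2:\operatorname{Var}_\xi f\le1\}.$$
For the full COD, put $v_e=v_e(\xi_0)$, $\Lambda=\sum_e\sqrt{v_e}$, and
$$\gamma(\pi)=\max\{(f(\pi)-Ef)^2:\operatorname{Var}f\le1\},\qquad\gamma=\max_\pi\gamma(\pi).$$
Block inversion of $M$ gives
$$D_{\rm value}=\det\Sigma,\qquad A_{\rm value}=1+\operatorname{tr}\Sigma^{-1}+\mu^T\Sigma^{-1}\mu,\qquad G_{\rm value}(\xi_0)=1+\gamma.$$
Here $\mu^T\Sigma^{-1}\mu=\max\{(\sum_e\beta_e\mu_e)^2:\operatorname{Var}_\xi f\le1\}$. Therefore
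$$\gamma\le4\Lambda^2,\qquad A_{\rm value}(\xi_0)\le1+2\Lambda^2.\tag{A1}$$

For $r\ge2$ unconstrained components, Peng et al. (2019) proved that the uniform measure is $A$- and $D$-optimal. Its covariance matrix has eigenvalues $(r+1)/3$ and $1/3$, with multiplicities $r-1$ and $\binom{r-1}2$. Apply this to the order induced on a set $F$ of $r$ free components. By the inequalities of Hadamard and Fischer, every nonsingular $\xi$ satisfies
$$\prod_ev_e(\xi)^{-1}\le D_{\rm value}(\xi)\le(r+1)^r3^{-\binom r2}\prod_{e\not\subset F}\operatorname{Var}_\xi I_e,\tag{A2}$$
and this also holds for $r\le1$. A principal block of $M^{-1}$ dominates the inverse of the same block of $M$. Hence, for $r\ge2$,
$$A_{\rm value}(\xi)\ge3\binom{r-1}2+\sum_{e\not\subset F}v_e(\xi).\tag{A3}$$

We also use the inequality of Hoeffding (1963). In $j$ draws, with or without replacement, the number of successes exceeds its mean by at least $t$ with probability at most $\exp(-2t^2/j)$. The same bound holds for the lower tail.

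### Probabilities of single pairs

For an ordered open pair $(x,y)$, an order *realizes* $(x,y)$ if it puts $x$ before $y$. Let $\delta=\delta_{xy}$ be the probability of this event, and put $T=T_{xy}=B\delta$. Define
$$L=\{z:z\preceq x\},\qquad U=\{z:y\preceq z\},\qquad d=|L|,\quad u=|U|,\quad s=d+u.$$
The sets $L$ and $U$ are disjoint. The *pattern* of an order is the word of length $s$ that records, from left to right, whether each member of $L\cup U$ lies in $L$ or in $U$.

Let $\tau(\pi)$ be obtained by rearranging $L\cup U$, within the positions it occupies in $\pi$, so that all of $L$ comes first. The internal orders of $L$ and $U$ are kept.

**Lemma 1.** *(a) At least $s-2$ constraints lie inside $L$ or inside $U$. Hence $s\le k$, and at most $2(k-s)$ non-free components lie outside $L\cup U$.*

*(b) $\delta\ge1/\binom sd$, so $T\ge1$.*

*(c) For every set $\Omega$ of patterns and every set $S$ of feasible orders,*
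$$\Pr(\text{pattern}\in\Omega)\le T\,|\Omega|\Big/\binom sd,\qquad\Pr\{\tau(\pi)\in S\}\le T\Pr(S\mid x\text{ before }y).$$

*Proof.* Each member of $L\setminus\{x\}$ starts a constraint that ends in $L$. Each member of $U\setminus\{y\}$ ends a constraint that starts in $U$. At most $c-(s-2)=k-s$ constraints remain, which gives (a).

The map $\tau$ moves members of $L$ weakly earlier and members of $U$ weakly later, and fixes the rest. Suppose $z\prec w$. If $w\in L$ or $z\in U$, both lie in the same set and their order is kept. Otherwise $z$ does not move later and $w$ does not move earlier. Thus $\tau(\pi)$ is feasible, and it realizes $(x,y)$.

The map is injective on the orders with a given pattern $\omega$. Hence
$$\Pr\{\text{pattern}=\omega,\ \tau(\pi)\in S\}\le\Pr(S,\ x\text{ before }y).$$
Summing over $\omega$ and using $\binom sd\le B$ gives (b) and (c). ∎

**Lemma 2.** *The members of an open pair $e=\{x,y\}$ are adjacent with probability $\lambda\ge(2/m)\delta\log(1/\delta)>0$, where $\delta=\delta_{xy}$. The matrix $M(\xi_0)$ is nonsingular, and $v_e\le1/\lambda$.*

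*Proof.* Pair the orders in which $x$ and $y$ are adjacent by swapping these two components. The values of $f$ in each pair differ by $2|\beta_e|$. Hence $\operatorname{Var}f\ge\lambda\beta_e^2$, and it remains to bound $\lambda$.

Let $X$ be uniform on the order polytope $\{t\in[0,1]^m:t_i\le t_j\text{ whenever }i\to j\}$. The ranking of its coordinates has law $\xi_0$. This ranking is independent of the sorted coordinates, which are distributed as $m$ uniform order statistics.

By the Brunn–Minkowski inequality, $h(t)=\Pr(X_y-X_x>t)$ is log-concave. Since $h(-1)=1$ and $h(0)=\delta$, we have $h(t)\le\delta^{1+t}$ for $t>0$. A single spacing is at most $t$ with probability $mt+O(t^2)$. A sum of two or more spacings is at most $t$ with probability $O(t^2)$. Therefore
$$\delta-\delta^{1+t}\le\Pr(0<X_y-X_x\le t)=\tfrac12\lambda mt+O(t^2).$$
Divide by $t$ and let $t\downarrow0$. Lemma 1(b), applied in both directions, gives $0<\delta<1$. ∎

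### Constraint sets without free components

In Lemmas 3 and 4 there are no free components, so $m\le2k$ and $q\le2k^2$. Asymptotic statements refer to $k\to\infty$ and are uniform over constraint sets.

Call an ordered open pair *rare* if $T\le k^6$, and *very rare* if $T\le k^{1/3}$. Put $\ell(t)=3\lceil\log_{3/2}(2t)\rceil$.

**Lemma 3.** *The following hold for large $k$.*

*(a) A rare pair $(x,y)$ has $k-s=O(\log k)$ and $d,u=k/2+O(\sqrt{k\log k})$. With probability at least $1/2$, $x$ is in the last $\ell(T)$ positions.*

*(b) For $1\le t\le k^6$, at most $4\ell(t)^2$ ordered open pairs have $T\le t$.*

*(c) For a rare pair, some feasible order has a pattern whose $i$th letter $L$ is at place $2i+o(k)$ and whose $j$th letter $U$ is at place $2j+o(k)$, for all $i,j$. If a rare pair exists, then $q\ge\{1/8-o(1)\}k^2$.*

*(d) No feasible order realizes two very rare pairs.*

*Proof.* (a) Lemma 1(b) gives $\binom sd\ge B/T$. The numbers $\binom j{\lfloor j/2\rfloor}$, $j\ge1$, grow by a factor of at least $3/2$ at each step. Thus $k-s\le\log_{3/2}T$. Moreover,
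$$\frac{2^s}{(k+1)T}\le\binom sd\le2^s\exp\{-(d-u)^2/(2s)\},$$
which gives the estimates of $d$ and $u$.

Let $j=\ell(T)/3$. By Lemma 1(c), the last $j$ letters of the pattern are all $U$ with probability at most $T(u/s)^j\le T(2/3)^j\le1/2$. Otherwise at most $j-1+2(k-s)<3j$ components follow $x$, because $x$ is the last member of $L$.

(b) The probabilities of lying in the last $\ell(t)$ positions sum to at most $\ell(t)$ over all components. By (a), there are at most $2\ell(t)$ choices of $x$. Reversing all constraints and orders gives the same bound for $y$.

(c) Consider the patterns in which, for some $j$, the number of letters $L$ among the first $j$ differs from $jd/s$ by more than $k^{2/3}$. By Hoeffding's inequality, they form a proportion at most $2k\exp(-2k^{1/3})$ of all patterns. Since $T\le k^6$, Lemma 1(c) shows that some feasible order avoids them. Its pattern has the stated form.

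In that order, $\{1/8+o(1)\}k^2$ pairs $(w,z)\in U\times L$ have $w$ before $z$. Each such pair is open. Indeed, the order itself excludes $z\prec w$, and $w\prec z$ would imply $y\prec x$.

(d) Suppose an order realizes distinct very rare pairs $(x,y)$ and $(x',y')$. Let $L'$ and $U'$ be the sets of the second pair. Reversing all constraints and orders if necessary, assume $x\ne x'$. Interchanging the two pairs if necessary, assume $x'\notin L$.

In the given order, either $x$ precedes $y'$ or $x'$ precedes $y$. Thus $L\cap U'$ or $L'\cap U$ is empty. By Lemma 1(a) and part (a), one of $L\setminus L'$ and $L'\setminus L$ has size $O(\log k)$. Their sizes differ by $O(\sqrt{k\log k})$, so
$$|L'\setminus L|=O(\sqrt{k\log k}).$$

Let $\ell=\ell(k^6)$, and let $S$ be the event that $x'$ is in the last $\ell$ positions. By (a), $\Pr(S)\ge1/2$. The map $\tau$ of the pair $(x,y)$ never moves $x'$ earlier, so $\tau(S)\subset S$. Lemma 1(c) gives
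$$1/2\le T_{xy}\Pr(S\mid x\text{ before }y).\tag{A4}$$

Now condition on an initial segment that ends with $x$ and does not contain $y$. The set $R$ of remaining components contains $U$ and is disjoint from $L$. Its order is uniform among the orders compatible with $\prec$. Let $W=L'\cap R$.

If a member of $R\setminus W$ immediately precedes a member of $W$, swapping them preserves feasibility. This injection shows that the probability of finding a member of $W$ in the $j$th place of $R$ is nonincreasing in $j$. These probabilities sum to $|W|$. Hence the expected number of members of $W$ in the last $\ell$ places is at most $\ell|W|/|R|$.

Since $\ell\le u\le|R|$, the event $S$ requires at least one such member. Therefore
$$\Pr(S\mid x\text{ before }y)\le\ell\,|L'\setminus L|/u=O\{k^{-1/2}(\log k)^{3/2}\}.$$
This contradicts (A4), because $T_{xy}\le k^{1/3}$. ∎

**Lemma 4.** *(a) For every $c$, $\Lambda^2\le KBq/k^2$, and in particular $\Lambda^2\le KB$. If $k$ is large and no pair is rare, then $\Lambda^2\le4Bq/k^3$.*

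*(b) If $\pi$ realizes no very rare pair, then $\gamma(\pi)=o(B)$. If it realizes the very rare pair $(x,y)$, then $\gamma(\pi)\le\{1/T_{xy}+o(1)\}B$. In particular, $\gamma\le\{1+o(1)\}B$.*

*Proof.* Bounded $k$ allows only finitely many constraint sets, so assume that $k$ is large. For $e=\{x,y\}$, put $T_e=\min(T_{xy},T_{yx})$. Apply Lemma 2 to the less likely direction. We have $\log(1/\delta)\ge k/2$ if $T_e\le k^6$, and $\log(1/\delta)\ge\log2$ in any case. Hence
$$v_e\le2B/T_e\quad\text{if }T_e\le k^6,\qquad v_e\le2B/k^5\quad\text{otherwise}.\tag{A5}$$

(a) If no pair is rare, then $\Lambda^2\le2q^2B/k^5\le4Bq/k^3$. In general, the pairs with $T_e>k^6$ contribute $O(\sqrt{B/k})$ to $\Lambda$. By Lemma 3(b), the others contribute at most
$$\sqrt{2B}\sum_{j\ge0}4\,\ell(2^{j+1})^2\,2^{-j/2}\le K\sqrt B.$$
When a rare pair exists, $q\ge k^2/9$ by Lemma 3(c). This proves (a).

(b) Let $Ef=0$ and $\operatorname{Var}f\le1$. Then
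$$f(\pi)=2\sum_{(i,j)}\beta_{ij}\delta_{ji},$$
where the sum is over the ordered open pairs realized by $\pi$.

By (A5) and Lemma 3(b), the terms with $T_e>k^{1/3}$ contribute $O\{\sqrt B\,k^{-1/6}(\log k)^2\}$. There are $O\{(\log k)^2\}$ terms whose reverse $(j,i)$ is very rare. Each of these has $|\beta_{ij}|\delta_{ji}\le\sqrt{2\delta_{ji}}\le\sqrt2$. Both contributions are $o(\sqrt B)$, which proves the first claim.

Now let $(x,y)$ be very rare. By Lemma 3(d), *every* order $\pi'$ that realizes $(x,y)$ satisfies
$$f(\pi')=2\beta_{xy}\delta_{yx}+o(\sqrt B).$$
Since $Ef^2\le1$, at least one of these orders has $|f(\pi')|\le\delta_{xy}^{-1/2}$. Hence all of them have $|f(\pi')|\le\sqrt{B/T_{xy}}+o(\sqrt B)$. ∎

### Adding free components

Let $Q$ be the set of the $n\le2c$ non-free components, and let $r=m-n$. A label $Q$ marks quantities for the experiment on $Q$ alone; they are zero if $Q$ has no open pair. Note that
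$$q-q_Q=nr+\binom r2\ge r(m-1)/2.\tag{A6}$$

**Lemma 5.** *(a) We have $v_e\le3$ if both members of $e$ are free, $v_e\le4(n+1)$ if exactly one is free, and $\sqrt{v_e}\le(v_e^Q)^{1/2}+4\sqrt r$ if $e\subset Q$.*

*(b) $\gamma\le\gamma_Q+\binom r2+Kk^3r$.*

*(c) $A_{\rm value}(\xi_0)\le1+3\binom r2+K(\Lambda_Q^2+k^4r)$.*

*Proof.* The case $r=0$ follows from (A1), so let $r\ge1$. Indices $i,j$ run over $Q$, and $z,w$ over the free components. Generate $\xi_0$ by ranking the coordinates of $(X,Y)$. Here $X$ is uniform on the order polytope of $Q$, and the $Y_z$ are uniform on $[0,1]$, independently of each other and of $X$. Let $\operatorname{Var}f\le1$.

Put $\kappa(t,t')=\operatorname{sgn}(t'-t)-2(t'-t)$. This kernel integrates to zero in each variable and has mean square $1/3$. There are constants $\alpha_z$ such that, identically in $(y_z)$,
$$\sum_{z<w}\beta_{zw}\operatorname{sgn}(y_w-y_z)=\sum_z\alpha_zy_z+\sum_{z<w}\beta_{zw}\kappa(y_z,y_w).\tag{A7}$$
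With $g_z=\alpha_zY_z+\sum_i\beta_{iz}\operatorname{sgn}(Y_z-X_i)$, we have
$$f=E(f\mid X)+\sum_z\{g_z-E(g_z\mid X)\}+\sum_{z<w}\beta_{zw}\kappa(Y_z,Y_w),$$
and all summands are mutually orthogonal. Let $\sigma$ be the order induced on $Q$, and put $\bar f=E(f\mid\sigma)$. Define
$$V_0=\operatorname{Var}\bar f,\qquad\nu_z=E\operatorname{Var}(g_z\mid X),\qquad V_1=\sum_z\nu_z,\qquad V_2=\tfrac13\sum_{z<w}\beta_{zw}^2.$$
Then $V_0+V_1+V_2\le1$. In particular, $\beta_{zw}^2\le3$.

Let $\Delta$ be the distance from $X_i$ to the nearest of $0$, $1$ and the other $X_j$. It is the minimum of two uniform spacings, so $E\Delta=1/(2n+2)$. Define
$$\psi(t)=\operatorname{sgn}(t-X_i)\left(1-\frac{3|t-X_i|}{2\Delta}\right)\quad\text{for }|t-X_i|<\Delta,$$
and $\psi(t)=0$ elsewhere. On $[0,1]$, $\psi$ is orthogonal to $1$, to $t$, and to $\operatorname{sgn}(t-X_j)$ for $j\ne i$. Also
$$\int\psi(t)\operatorname{sgn}(t-X_i)\,dt=\int\psi(t)^2\,dt=\Delta/2.$$
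The Cauchy–Schwarz inequality gives $\operatorname{Var}(g_z\mid X)\ge\beta_{iz}^2\Delta/2$. Hence
$$\beta_{iz}^2\le4(n+1)\nu_z,\qquad\sum_z|\beta_{iz}|\le2\sqrt{(n+1)rV_1}.\tag{A8}$$
By the triangle inequality, $|\alpha_z|/\sqrt{12}\le\sqrt{\nu_z}+\sum_i|\beta_{iz}|$. Thus
$$\sum_z|\alpha_z|+\sum_{i,z}|\beta_{iz}|\le K\sqrt{k^3rV_1}.\tag{A9}$$

We have $E(I_{iz}\mid\sigma)=\sum_{j\ne i}I_{ij}/(n+1)$ and $E(I_{zw}\mid\sigma)=0$. So $\bar f$ has the form (1) on $Q$, with coefficients
$$\bar\beta_{ij}=\beta_{ij}+\frac1{n+1}\sum_z(\beta_{iz}-\beta_{jz}).$$
Together with (A8) and $V_0\le1$, this completes (a).

For (b), write
$$f(\pi)-Ef=\{\bar f(\sigma)-Ef\}+\sum_{i,z}\beta_{iz}\{I_{iz}(\pi)-E(I_{iz}\mid\sigma)\}+\sum_{z<w}\beta_{zw}I_{zw}(\pi).$$
Apply (A7) to the last sum, taking $ry_z$ to be the rank of $z$ among the free components in $\pi$. For this choice,
$$\sum_{z<w}\kappa(y_z,y_w)^2=\sum_{h=1}^{r-1}(r-h)(1-2h/r)^2=\frac{(r-1)(r-2)}6\le\frac13\binom r2.$$
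With (A9), this gives
$$|f(\pi)-Ef|\le\sqrt{\gamma_QV_0}+K\sqrt{k^3rV_1}+\sqrt{\tbinom r2V_2}.$$
The Cauchy–Schwarz inequality now yields (b).

For (c), part (a) bounds $\sum_ev_e$ by $3\binom r2+K(\Lambda_Q^2+k^4r)$. Since $\mu_{zw}=0$, part (a) and (A9) also give $|\sum_e\beta_e\mu_e|\le\Lambda_Q+Kk^2\sqrt r$. This bounds $\mu^T\Sigma^{-1}\mu$ as required. ∎

### Proofs of the main results

*Proof of Proposition 1.* Let $e=\{x_a,y_1\}$, and consider Construction 1. Restricting $f$ to the span of $1$, $I_e$ and the factors inside $F$ can only decrease $\gamma(\pi)$. The factor $I_e$ is independent of the order on $F$, so the restricted value is a sum of two terms. The first equals $B-1$ when $x_a$ precedes $y_1$. The second has mean $\binom r2$ over the orders of $F$. Hence $\gamma\ge B-1+\binom r2$. If $r=0$, there are only $B$ feasible orders. Then $f(\pi)^2\le B\,Ef^2$ for all $f$, so $G_{\rm value}(\xi_0)\le B$.

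For Construction 2, $A_{\rm value}(\xi_0)\ge v_e\ge1/\operatorname{Var}I_e\ge B/4$. The four random orders in Step 2 are feasible, and every open pair lies inside a bracket of at least one of them. The covariance matrix within a bracket has eigenvalues at least $1/3$. The variance under a mixture is at least the average of the variances, so
$$\operatorname{Var}_{\xi_1}f\ge\tfrac1{12}\sum_{e}\beta_{e}^2.\tag{A10}$$
Both $\operatorname{tr}\Sigma^{-1}$ and $\mu^T\Sigma^{-1}\mu$ are therefore at most $12q$ under $\xi_1$. ∎

*Proof of Theorem 1.* (i) The upper bounds follow from Proposition 1, because $p\le m^2/2$ and efficiencies are at most one.

For the lower bounds, every moment matrix has unit diagonal, so $A_{\rm value}(\xi)\ge p$ for all $\xi$. By Lemma 5 and (A1), both $A_{\rm value}(\xi_0)$ and $G_{\rm value}(\xi_0)$ are at most $K(p+\Lambda_Q^2+k^4r)$. By (A6),
$$k^4r\le4qk^4/m\le4q(1+k^8/m^2)\le Kq(1+B/m^2).$$
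If $m\le4k$, Lemma 4(a) gives $\Lambda_Q^2\le KBq/m^2$. If $m>4k$, then $r\ge m/2$ and $q\ge m^2/8$, and the same bound follows from $\Lambda_Q^2\le KB$. Both criterion values are thus at most $Kp(1+B/m^2)$.

(ii) Proposition 1 gives the upper bound. For the lower bound, $n=o(m)$ implies $p=\{1+o(1)\}m^2/2$. Fix $\varepsilon>0$. By Lemma 4, $\gamma_Q\le(1+\varepsilon)B+K_\varepsilon$ for all $c$, where $K_\varepsilon$ depends only on $\varepsilon$. Since $B$ grows exponentially in $k$, we may also assume $Kk^3m\le\varepsilon(m^2+B)+K_\varepsilon$. As $\varepsilon$ is arbitrary, Lemma 5(b) gives
$$G_{\rm value}(\xi_0)\le\{1+o(1)\}(B+m^2/2).$$

(iii) If $B=o(m^2)$, then $k=O(\log m)$. Lemmas 4(a) and 5(c) give $A_{\rm value}(\xi_0)\le\{3/2+o(1)\}m^2$. By (A3), every design has value at least $\{3/2-o(1)\}m^2$. Hence $A_{\min}\to1$.

Conversely, suppose $A_{\min}\to1$. By (i), $B=O(m^2)$, so $k=o(m)$. In Construction 2, take $\xi=(1-\varepsilon)\xi_0+\varepsilon\xi_1$ with $\varepsilon=\sqrt{k/m}$. The factors inside $F$ have mean zero under $\xi$, and Lemma 5(a) gives $v_e(\xi)\le3/(1-\varepsilon)$ for them. There are at most $km$ other factors. By (A10), the eigenvalues of $\Sigma(\xi)$ are at least $\varepsilon/12$. Hence
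$$A_{\rm value}(\xi)\le1+\frac3{1-\varepsilon}\binom r2+\frac{24km}\varepsilon=\{3/2+o(1)\}m^2.$$
On the other hand, (A3) gives $A_{\rm value}(\xi_0)\ge\{3/2-o(1)\}m^2+B/4$. The efficiency can tend to one only if $B=o(m^2)$. ∎

*Proof of Theorem 2.* The arithmetic–geometric mean inequality for the eigenvalues of $M(\xi_0)^{-1}M(\xi)$ gives the standard bound $D_{\rm eff}\ge G_{\rm eff}$. If $m\le4k$, Theorem 1(i) therefore gives $-\log D_{\rm eff}\le Kc\le Kc^3/m^2$.

If $m>4k$, then $p\ge m^2/8$. Apply the right side of (A2) to an optimal design and the left side to $\xi_0$. By Lemmas 4(a) and 5(a), the powers of $3$ cancel and
$$-p\log D_{\rm eff}\le r\log(r+1)+nr\log(4n+4)+q_Q\log\{K(B+r)\}\le K(cm\log m+c^3).$$
This proves the first bound.

For the second, use Construction 1. Choosing $K_2$ large ensures that $k$ is large. Let $i\ge3a/4$ and $j\le b/4$. If $x_i$ precedes $y_j$, then at least $i$ of the first $i+j-1$ chain components belong to the first chain. This exceeds the expected number by at least $(i-j)/2\ge(k-2)/8$. Hoeffding's inequality gives
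$$\operatorname{Var}I_{x_iy_j}\le4\exp\{-(k-2)^2/(32k)\}.$$
There are $\{1/64+o(1)\}k^2$ such pairs. Thus (A2) yields
$$D_{\rm value}(\xi_0)\le(r+1)^r3^{-\binom r2}\exp(-k^3/3000).$$

For each open pair, choose two feasible orders that differ only in that pair; they exist by Lemma 2. Let $\xi_2$ be uniform on this list of $2q$ orders. Then $\operatorname{Var}_{\xi_2}f\ge\sum_e\beta_e^2/q$. The design $\xi=(1-1/m)\xi_0+\xi_2/m$ has $v_e(\xi)\le m^3$ for all $e$, and $v_e(\xi)\le3/(1-1/m)$ for $e\subset F$. By (A2),
$$D_{\rm value}(\xi)\ge3^{-\binom r2}(1-1/m)^{\binom r2}m^{-3km}.$$
Hence $-p\log D_{\rm eff}\ge k^3/3000-Kkm\log m$. The right side is at least $k^3/6000$ when $K_2$ is large enough, and $p\le m^2/2$. ∎

*Proof of Corollary 1.* Stirling's formula gives $B_c\sim2^{c+2}\sqrt{2/(\pi c)}$. For bounded $\theta$, it follows that $2B_c/m^2\sim2^{\theta+3}/\sqrt\pi$. As $B_c$ increases with $c$, the ratio $B_c/m^2$ tends to $0$ exactly when $\theta\to-\infty$, and to $\infty$ exactly when $\theta\to+\infty$. Now apply Theorems 1 and 2. The cases $c=0$ and $c>m-2$ follow because the worst-case efficiencies are nonincreasing in $c$. ∎

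*Proof of Theorem 3.* Write $\rho=\rho_c=\{4+o(1)\}B/k^2$. We must show that $\gamma\le\rho q$ and identify the cases of equality.

We first record that, for positive integers with $d+u=k$,
$$\binom kd-1\le\rho\,du,\quad\text{with equality exactly when }|d-u|\le1.\tag{A11}$$
Indeed, let $u\ge d+2$, and replace $(d,u)$ by $(d+1,u-1)$. The left side is multiplied by more than $u/(d+1)$, and $du$ is multiplied by $(d+1)(u-1)/(du)$. The former ratio is the larger, since $t^2/(t-1)$ increases for $t\ge2$. This proves (A11).

*One group without free components.* Suppose $q\ge1$ and $\gamma\ge\rho q$. If no pair were rare, (A1) and Lemma 4(a) would give $\gamma\le16Bq/k^3<\rho q$. Hence Lemma 3(c) applies, and
$$\gamma\ge\rho\{1/8-o(1)\}k^2=\{1/2-o(1)\}B.$$
Choose $\pi$ with $\gamma(\pi)=\gamma$. By Lemma 4(b), $\pi$ realizes a pair $(x,y)$ with $T\le2+o(1)$. If this pair had $s\le k-2$, Lemma 1(b) would give $T\ge4-o(1)$. Thus $s=k-1$ or $s=k$. In either case $d,u=k/2+o(k)$, by Lemma 3(a).

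Suppose $s=k-1$. Then $T\ge2-o(1)$, so Lemma 4(b) gives
$$q\le\gamma/\rho\le\{1/8+o(1)\}k^2.\tag{A12}$$
At most one constraint lies neither inside $L$ nor inside $U$. A path from $L$ to $U$ through an outside component would need two such constraints. No path leads from $U$ to $L$. If no constraint leads from $L$ to $U$, then $q\ge du$, contrary to (A12).

Otherwise there is exactly one such constraint $z_0\to w_0$. A pair $(z,w)\in L\times U$ then fails to be open only if $z\preceq z_0$ and $w_0\preceq w$. Let $i$ and $j$ be the numbers of such $z$ and such $w$. In the pattern of Lemma 3(c), the place of $z_0$ is at least $2i-o(k)$, and that of $w_0$ is at most $k-2j+o(k)$. Thus $i+j\le k/2+o(k)$, and
$$q\ge du-ij\ge\{3/16-o(1)\}k^2.$$
This again contradicts (A12).

Therefore $s=k$. By Lemma 1(a), $L$ and $U$ contain all components and no constraint joins them. So $\delta_{xy}=1/B'$, where $B'=\binom kd$.

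For an open pair $e$ inside $L$ or inside $U$, Lemma 1(b) shows that both directions have probability at least $2^{-\max(d,u)}$. Lemma 2 then gives $v_e\le2^{k/2+o(k)}$. Let $Ef=0$ and $\operatorname{Var}f\le1$. Given that $x$ precedes $y$, the mean of $f$ is at most $\sqrt{B'}$ in absolute value. On this event, every factor joining $L$ to $U$ takes its value at $\pi$. Hence $|f(\pi)|\le\sqrt{B'}+2^{k/4+o(k)}$, and
$$\gamma\le B'+2^{3k/4+o(k)}.$$

If $L$ or $U$ contained an open pair, then $q\ge du+1$. Since $\rho=2^{k-o(k)}$, (A11) would give $\rho q\ge B'-1+\rho>\gamma$, a contradiction. So $L$ and $U$ are chains. Then $q=du$, and $\gamma=B'-1$ as in the proof of Proposition 1. By (A11), $\gamma\le\rho q$, with equality exactly for the stated chain lengths.

*One group with free components.* Let $r\ge1$ and $m\ge2$. By Lemma 5(b), (A6) and the previous case,
$$\gamma\le\gamma_Q+Kk^3(q-q_Q)<\rho q_Q+\rho(q-q_Q)=\rho q.$$

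*Several groups.* Under $\xi_0$ the orders within different groups are independent, so $\Sigma$ is block diagonal. With an index $g$ for the groups, $\gamma=\sum_g\gamma_g$ and $q=\sum_gq_g$. This proves (2) and its equality cases. Finally,
$$G_{\rm eff}\ge\frac{1+q}{1+\rho q}\ge\frac1\rho.$$
If every group consists of the two extremal chains, then $G_{\rm eff}\to1/\rho$ as $n_G\to\infty$. ∎

*Proof of Proposition 2.* Ignore groups without open pairs. The numbers $p_g=1+q_g$ then satisfy $\sum_gp_g\le2p$. For the $G$-criterion, $\gamma_g-q_g\le(\eta^{-1}-1)p_g$. Summing over the groups gives
$$1/G_{\rm eff}\le1+2(\eta^{-1}-1)\le\eta^{-2}.$$
For the $D$-criterion, Fischer's inequality bounds $\det\Sigma(\xi)$ by the product of the optimal values of the groups. Since $\Sigma(\xi_0)$ is block diagonal, $D_{\rm eff}^p\ge\eta^{\sum_gp_g}\ge\eta^{2p}$. ∎

*Proof of Proposition 3.* The $D$-optimal moment matrix is unique, because $\log\det$ is strictly concave. Interchanging components 2 and 3 preserves the criterion, so it suffices to optimize over measures that are invariant under this interchange.

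Let $w_j$ be the total weight of the orders with component 4 in position $j$. By invariance, the functions $1$, $I_{14}$ and $I_{24}+I_{34}$ are orthogonal to $I_{23}$ and $I_{24}-I_{34}$. The Gram determinants of these two sets are
$$16w_1\{w_3(w_2+w_4)+4w_2w_4\}\qquad\text{and}\qquad4w_3(1-w_3).$$
For fixed $w_1$ and $w_3$, their product is largest at $w_2=w_4$, where it equals
$$64\,w_1(1-w_1)\,w_3(1-w_3)\,(1-w_1-w_3).$$
This function is symmetric and strictly log-concave, so $w_1=w_3=w$ at the maximum. Differentiation gives $5w^2-5w+1=0$, and thus $w=(5-\sqrt5)/10$. The mean of $I_{14}$ is $1-2w=1/\sqrt5$.

An exact design has a rational moment matrix, so it cannot be $D$-optimal. By the theorem of Kiefer and Wolfowitz (1960), the $D$- and $G$-optimal measures coincide. ∎
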